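\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\rm(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\es}{\emptyset}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
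\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Separation of Arbitrary Sets and Set-Valued Optimization\\ with Arbitrary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremal principle applies to closed sets. Multiplier rules for general preferences therefore assume a form of transitivity or asymptotic closedness. We show that, with finitely many objectives, these assumptions can be dropped if normals are defined by means of homology. The resulting cones are graded by a degree. They are the usual normal cones for convex sets, closed or not, and in degree zero they are the limiting normal cones for closed sets in finite dimensions; in general they are larger. We prove that arbitrary subsets of a finite dimensional space which have a common closure point, but no common point near it, are separated by such normals. The bound obtained for the total degree is sharp for two sets. A fuzzy version holds in Fr\'echet smooth Banach spaces when the nonclosed sets enter through operators of finite rank. We deduce a multiplier rule for every locally nonsatiated preference on a finite dimensional space, with the multiplier normal to a single level set. We also obtain a second welfare theorem for $m$ commodities without any qualification condition, in which at most $m-1$ agents need normals of positive degree.
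\end{abstract}

\section{Introduction}

This paper takes up a question left by the work of Cuong, Kruger and Thao \cite{CKT} on the problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize }\;F(x)\quad\text{subject to }\;x\in\Omega.
\end{equation}
Here $F:X\toto Y$ acts between normed spaces and $\Omega\subset X$. Outcomes are compared by a \emph{level-set mapping} $L:Y\toto Y$: a point $v$ is preferred to $y$ when $v\in L(y)$. We write $L^\circ(y):=L(y)\setminus\{y\}$ and adopt the solution concept of \cite[Sect.~4]{CKT}.

\begin{definition}[Extremal point]\label{D1}
Let $\bx\in\Omega$ and $\by\in F(\bx)$. The point $(\bx,\by)$ is extremal for $F$ on $\Omega$ if
$F(\Omega\cap B_\rho(\bx))\cap L^\circ(\by)\cap B_\rho(\by)=\es$ for some $\rho>0$.
\end{definition}

The question is which preferences admit a multiplier rule at such points. Definition~\ref{D1} says only that two sets do not meet. For convex sets in finite dimensions, this is enough to separate them. The nonconvex substitute for the separation theorem, the \emph{extremal principle} \cite{KruMor,Mor06}, asks for more: the sets must be closed, and small perturbations must pull them apart. The same is true of its extensions to set-valued perturbations \cite{MTZ} and families of sets \cite{CKT0}. In a nontrivial problem $L^\circ(\by)$ is not closed, and disjointness is lost on passing to closures.

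The existing theory restores disjointness by additional assumptions. These include almost transitivity \cite{Zhu,MTZ}, asymptotic closedness \cite{BaoMor} and, in welfare economics, net demand qualification and related conditions \cite{Mor00,FGJ}. In \cite{CKT} the requirements on $L$ are reduced to
\begin{equation}\label{O15}
\liminf_{L^\circ(\by)\ni y\to\by}d(\by,L(y))=0
\quad\text{and}\quad
\cl L(y)\subset L^\circ(\by)\ \text{ for all }y\in L^\circ(\by).
\end{equation}
The multiplier obtained there is approximately normal to $\cl L(y)$ for some varying $y$ near $\by$.

We show that, when $\dim Y<+\infty$, it is enough to assume \emph{local nonsatiation}:
\begin{equation}\label{O2}
\by\in\cl L^\circ(\by).
\end{equation}
This follows from the first condition in \eqref{O15}, and if it fails, then Definition~\ref{D1} holds regardless of $F$ and $\Omega$. Moreover, the multiplier can be taken normal to the single set $L^\circ(\by)$ at the point $\by$. Neither the limiting nor the Clarke normal cone to $\cl L^\circ(\by)$ can serve for this purpose, even for a linear $F$ and a Lipschitz utility function (Example~\ref{E2}). We use instead normals that depend on the set itself, not only on its closure.

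Below, $H_j$ denotes singular homology with rational coefficients. For $x^*\in X^*$ and $\eps>0$, consider the closed convex cone
\[
K(x^*,\eps):=\{h\in X\mid\ang{x^*,h}\ge\eps\|h\|\}.
\]
A set $U\subset X$ is \emph{$(x^*,\eps)$-invariant} if $U+K(x^*,\eps)\subset U$.

\begin{definition}[Homological normals]\label{D2}
Let $\Omega$ be an arbitrary subset of a normed space $X$, $x\in X$ and $k\in\{0,1,\ldots\}$. The set $N^k_{\Omega,\eps}(x)$ consists of all $x^*\in X^*$ with the following property: for every $\de>0$, there are open $(x^*,\eps)$-invariant sets $V\subset U$ such that
\[
U\setminus V\subset B_\de(x)\quad\text{and}\quad H_j(\Omega\cap U,\Omega\cap V)\ne0\ \text{ for some }j\le k.
\]
The elements of the cone $N^k_\Omega(x):=\bigcap_{\eps>0}N^k_{\Omega,\eps}(x)$ are the normals of degree at most $k$.
\end{definition}

We call $U\setminus V$ an \emph{$(x^*,\eps)$-lens}. For small $\eps$, a bounded lens is a thin region almost parallel to $\ker x^*$. In degree $0$, the definition asks for a point of $\Omega$ in the lens that cannot leave it upwards along a path in $\Omega$. In degree $j$, it asks for a $j$-dimensional chain that cannot do so. The corresponding coderivatives are
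\[
D^{*k}F(x,y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N^k_{\gph F}(x,y)\},
\]
and $D^{*k}_\eps F$ is defined in the same way from $N^k_{\gph F,\eps}$.

\begin{theorem}\label{TA}
Let $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ be arbitrary subsets of a normed space $X$ of finite dimension $d\ge1$, and $\bx\in\bigcap_{i=1}^n\cl\Omega_i$. Suppose that the sets have no common point near $\bx$. More generally, suppose that, for some $\rho>0$, there are arbitrarily small vectors $a_1,\ldots,a_n$ with $\bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(\bx)=\es$. Then there exist $x_i^*\in N^{k_i}_{\Omega_i}(\bx)$ $(i=1,\ldots,n)$ such that
\[
\sum_{i=1}^nx_i^*=0,\quad\sum_{i=1}^n\|x_i^*\|=1\quad\text{and}\quad\sum_{i=1}^nk_i\le\min\{qd,\,(n-1)d-1\},
\]
where $q$ is the number of those sets that are not closed.
\end{theorem}

\begin{theorem}\label{TB}
Let $X$ be a Banach space and $\dim Y=m$ with $1\le m<+\infty$. Let $\Omega\subset X$ and $F:X\toto Y$ be arbitrary, and let $L$ satisfy \eqref{O2}. If $(\bx,\by)$ is extremal for $F$ on $\Omega$, then there exist $k,l\ge0$ with $k+l\le m-1$ and a unit vector $y^*\in Y^*$ such that
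\[
y^*\in N^l_{L^\circ(\by)}(\by)\quad\text{and}\quad0\in D^{*k}F_\Omega(\bx,\by)(y^*),
\]
where $F_\Omega$ is the mapping with graph $\gph F\cap(\Omega\times Y)$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item By Proposition~\ref{P1}, Theorem~\ref{TA} contains both classical finite dimensional results. For $q=0$, it is the extremal principle with limiting normals. For convex sets with a common closure point, it is the separation theorem, with no closedness assumed.
\item The bound $m-1$ in Theorem~\ref{TB} is attained, and the theorem fails in every infinite dimensional space $Y$ (Example~\ref{E1}).
\item Homological normal cones can be larger than the limiting ones (Example~\ref{E0}). Hence, where \eqref{O15} holds, our conditions do not supersede those of \cite{CKT}. They are necessary conditions only.
\end{enumerate}
\end{remark}

The idea of detecting covectors by a change of homology is due to Kashiwara and Schapira \cite{KS}. Definition~\ref{D2} is a graded variant of their \emph{microsupport} for subsets of normed spaces, in the form suggested by the lenses of Guillermou and Viterbo \cite[Sect.~3]{GV}. Vichery \cite{Vic} used the microsupport to define a subdifferential of functions on manifolds. The closest relative of Theorem~\ref{TA} known to us is the noncharacteristic inverse image theorem for sheaves \cite[Proposition~5.4.13]{KS}. The contributions of the present paper are the separation theorem for arbitrary sets, the additive bound on the degrees, the Banach space version, and the consequences for general preferences. The proofs do not use sheaves.

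The paper is organized as follows. Sect.~\ref{S2} compares the new cones with the conventional ones. Sect.~\ref{S3} proves the general separation theorem and deduces Theorem~\ref{TA}. Sect.~\ref{S4} proves Theorem~\ref{TB} and multiplier rules in which $F$ and $\Omega$ appear separately. Sect.~\ref{S5} treats several mappings and welfare economics.

\section{Preliminaries}\label{S2}

We write $B_\de(x)$ for an open ball and $\B$ for the open unit ball. Products carry the maximum norm unless stated otherwise. The Fr\'echet, Clarke and (in finite dimensions) limiting normal cones are denoted by $N^F$, $N^C$ and $\overline N$. The normal cone of convex analysis is $N$, and $\partial^C$ is the Clarke subdifferential; see \cite{Cla,Mor06}. A norm is \emph{Fr\'echet smooth} if it is Fr\'echet differentiable away from $0$. By convexity, it is then continuously differentiable there. Every reflexive space has an equivalent norm of this kind.

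We need only basic facts about singular homology \cite{Spa}. Let $V\subset U$ be open subsets of a metric space, $\Lambda:=U\setminus V$, and let $S$ be any subset of that space. Set
\[
H_j(S\,|\,\Lambda):=H_j(S\cap U,S\cap V).
\]
By excision, this group does not change if $U$ and $V$ are intersected with an open set containing $\Lambda$. Thus it depends only on $S$ and $\Lambda$. The exact sequence of a triple and the K\"unneth formula give the following two properties.
\begin{itemize}
\item[(H1)] If $\Lambda'$ is relatively open in $\Lambda$ and $H_j(S|\Lambda')=H_j(S|\Lambda\setminus\Lambda')=0$, then $H_j(S|\Lambda)=0$.
\item[(H2)] $H_j(S_1\times S_2|\Lambda_1\times\Lambda_2)\cong\bigoplus_{j_1+j_2=j}H_{j_1}(S_1|\Lambda_1)\otimes H_{j_2}(S_2|\Lambda_2)$.
\end{itemize}
The support $\supp c$ of a singular chain $c$ is the union of the images of its simplices. It is compact.

The set $N^k_{\Omega,\eps}(x)$ depends only on the part of $\Omega$ near $x$, and it increases with $k$ and $\eps$. It is empty if $x\notin\cl\Omega$. It contains $0$ if $x\in\cl\Omega$, because open balls are $(0,\eps)$-lenses. Observe that $K(tx^*,t\eps)=K(x^*,\eps)$ for $t>0$, and $K(u^*,\eps+\eta)\subset K(x^*,\eps)$ when $\|u^*-x^*\|\le\eta$. Hence,
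\begin{equation}\label{N1}
tN^k_{\Omega,\eps}(x)=N^k_{\Omega,t\eps}(x)\quad\text{and}\quad N^k_{\Omega,\eps}(x)+\eta\cl\B\subset N^k_{\Omega,\eps+\eta}(x).
\end{equation}
A neighbourhood of $x$ is also a neighbourhood of all nearby points, so \eqref{N1} yields
\begin{equation}\label{N2}
x_\nu^*\in N^k_{\Omega,\eps_\nu}(x_\nu),\quad x_\nu\to x,\quad\|x_\nu^*-x^*\|\to0,\quad\eps_\nu\to0\quad\Longrightarrow\quad x^*\in N^k_\Omega(x).
\end{equation}

The next lemma is our tool for showing that a vector is not a normal.

\begin{lemma}\label{L1}
Let $\de,c>0$, and let $h:(\Omega\cap B_\de(x))\times[0,\de]\to\Omega$ be continuous. Suppose that
\[
h(u,0)=u,\quad h(u,t)-u\in K(x^*,\eps)\quad\text{and}\quad\|h(u,\de)-u\|\ge c\quad\text{for all }u,t.
\]
Then $x^*\notin N^k_{\Omega,\eps}(x)$ for all $k$.
\end{lemma}

\begin{proof}
Let $B:=B_s(x)$ with $s<\min\{\de,c/2\}$, and let $U\setminus V\subset B$ be an $(x^*,\eps)$-lens. By excision, the inclusion $(\Omega\cap U\cap B,\Omega\cap V\cap B)\to(\Omega\cap U,\Omega\cap V)$ induces isomorphisms in homology. By invariance, $h$ is a homotopy of maps of pairs from this inclusion to a map with values in $(\Omega\cap U)\setminus B\subset\Omega\cap V$. Hence these isomorphisms are zero.
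\end{proof}

\begin{proposition}\label{P1}
Let $X$ and $Y$ be normed spaces, $\Omega\subset X$, $x\in\cl\Omega$, $k\ge0$ and $\eps>0$.
\begin{enumerate}
\item\label{P1.1} $N^F_{\cl\Omega}(x)\subset N^0_\Omega(x)$.
\item\label{P1.2} If $\dim X<+\infty$ and $\Omega$ is closed, then $N^0_\Omega(x)=\overline N_\Omega(x)$.
\item\label{P1.3} If $\Omega$ is convex, then $N^k_{\Omega,\eps}(x)\subset N_{\cl\Omega}(x)+\eps\cl\B$ and $N^k_\Omega(x)=N_{\cl\Omega}(x)$.
\item\label{P1.4} If $f:X\to Y$ is Lipschitz near $x$ with constant $\tau\ge1$, then, for all $y^*\in Y^*$,
\[
D^{*k}_\eps f(x,f(x))(y^*)\subset\partial^C\ang{y^*,f}(x)+\tau\eps\cl\B.
\]
\item\label{P1.5} If $\Omega\subset\R^d$ is semialgebraic, then $\R^d$ has a locally finite partition into smooth manifolds $M$, depending only on $\Omega$, such that $N^k_\Omega(u)\subset(T_uM)^\perp$ for all $u\in M$.
\end{enumerate}
\end{proposition}

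\begin{proof}
(i) Let $x^*\in N^F_{\cl\Omega}(x)$ and $\eps,\eta>0$. The sets
\[
U:=\{u\mid\ang{x^*,u-x}>\eps\|u-x\|-\eta\},\quad V:=\{u\mid\ang{x^*,u-x}>\tfrac\eps2\|u-x\|\}
\]
are open and $(x^*,\eps)$-invariant, and $\Lambda:=U\setminus V\subset B:=B_{2\eta/\eps}(x)$. For small $\eta$ we have $\Omega\cap V\cap B=\es$. Hence $H_0(\Omega|\Lambda)=H_0(\Omega\cap U\cap B)\ne0$.

(ii) One inclusion follows from (i) and \eqref{N2}. Let $x^*\notin\overline N_\Omega(x)$. There are $\sigma,\de>0$ such that $d(x^*,N^F_\Omega(u))>\sigma$ for all $u\in\Omega\cap B_{2\de}(x)$. By duality, for each such $u$, the polar of $N^F_\Omega(u)$ meets the compact convex set $A:=\{h\in\cl\B\mid\ang{x^*,h}\ge\sigma\}\subset K(x^*,\sigma)$. Put $G(u):=A$ on $B_{2\de}(x)$ and $G(u):=\cl\B$ elsewhere. Then $G$ is bounded, has a closed graph and nonempty convex values, and
\[
\min_{h\in G(u)}\ang{u^*,h}\le0\quad\text{for all }u\in\Omega,\ u^*\in N^F_\Omega(u).
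\]
Under these conditions, every point of $\Omega$ is the initial point of a solution of $\dot\gamma\in G(\gamma)$ staying in $\Omega$ \cite[Sect.~4.2]{CLSW}. If $\gamma(0)\in B_\de(x)$, then $\gamma(t)-\gamma(0)\in tA$ for $t\in[0,\de]$. Now let $U\setminus V$ be an $(x^*,\sigma)$-lens in a sufficiently small ball around $x$. These paths join each point of $\Omega$ in the lens, within $\Omega\cap U$, to a point outside the ball, which must belong to $V$. Thus $H_0(\Omega|U\setminus V)=0$ and $x^*\notin N^0_\Omega(x)$.

(iii) Let $x^*\notin N_{\cl\Omega}(x)+\eps\cl\B$. By the convex sum rule, $x$ does not minimize $\eps\|\cdot-x\|-x^*$ on $\cl\Omega$. So $\ang{x^*,w-x}>\eps\|w-x\|$ for some $w\in\Omega$. Lemma~\ref{L1} applies with $h(u,t):=u+t(w-u)$ and a small $\de$. This proves the inclusion, and the equality then follows from (i).

(iv) Suppose that $x^*$ is outside the weak$^*$ compact convex set on the right-hand side. Then there is a unit vector $e\in X$ such that $\ang{x^*,e}-\tau\eps$ exceeds the Clarke directional derivative of $\ang{y^*,f}$ at $x$ in the direction $e$. For $u$ near $x$ and small $t\ge0$, this gives
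\[
\ang{x^*,te}-\ang{y^*,f(u+te)-f(u)}\ge\tau\eps t\ge\eps\|(te,f(u+te)-f(u))\|.
\]
Apply Lemma~\ref{L1} to $\gph f$ with $h((u,f(u)),t):=(u+te,f(u+te))$.

(v) We use the following result of Verdier \cite[2.2, 4.6 and 4.8]{Ver}. There is a stratification of $\R^d$ in which $\Omega$ is a union of strata and which has this property: each vector $v\in T_uM$ tangent to a stratum $M$ extends near $u$ to a continuous vector field whose local flow is continuous and preserves the strata. If $\ang{x^*,v}>0$, this flow satisfies the assumptions of Lemma~\ref{L1} at $u$ for some $\eps>0$. As $T_uM$ is a subspace, the assertion follows.
\end{proof}

By (v), the graph of $N^k_\Omega$ for a semialgebraic set, closed or not, lies in a countable union of $d$-dimensional submanifolds of $\R^{2d}$. So the new cones remain small for such sets.

\begin{example}\label{E0}
Let $\Omega:=\{u\in\R^2_+\mid u_1u_2=0\}$. Then $N^C_\Omega(0)=\R^2$, and $N^0_\Omega(0)=\overline N_\Omega(0)$ is the union of $\R^2_-$ and the two axes. If $\xi_1\xi_2<0$, sliding along $\Omega$ and Lemma~\ref{L1} show that $\xi\notin N^k_\Omega(0)$. If $\xi_1,\xi_2>\eps$, the lens $\Lambda:=\{u\mid\eps\|u\|-\eta<\ang{\xi,u}\le\eta\}$ has $H_1(\Omega|\Lambda)\ne0$ for every $\eta>0$, because $\Omega$ is connected while $\{u\in\Omega\mid\ang{\xi,u}>\eta\}$ is not. Hence
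\[
N^k_\Omega(0)=\{\xi\mid\xi_1\xi_2\ge0\}\quad\text{for all }k\ge1.
\]
Thus degrees $0$ and $1$ give M-stationarity and C-stationarity for complementarity constraints. The topological meaning of the latter is known from \cite{JRS}.
\end{example}

\section{Generalized Separation without Closedness}\label{S3}

In this section, $X_1,\ldots,X_n$ and $W\ne\{0\}$ are Banach spaces, $\Omega_i\subset X_i$, and $T_i:X_i\to W$ are bounded linear operators. We set
\[
E:=X_1\times\ldots\times X_n,\quad Z:=\Omega_1\times\ldots\times\Omega_n,\quad Tz:=\sum_{i=1}^nT_ix_i\ \text{ for }z=(x_1,\ldots,x_n).
\]
Thus $T^*w^*=(T_1^*w^*,\ldots,T_n^*w^*)$. The tuples of normals of total degree at most $k$ form the set
\[
\NN^k_\eps(z):=\bigcup_{k_1+\ldots+k_n=k}N^{k_1}_{\Omega_1,\eps}(x_1)\times\ldots\times N^{k_n}_{\Omega_n,\eps}(x_n),
\]
and $\NN^k(z)$ is defined likewise from the cones $N^{k_i}_{\Omega_i}(x_i)$. Finally, let
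\[
W_0:=\sum_{i:\ \Omega_i\text{ is not closed}}T_i(X_i)\quad\text{and}\quad r:=\dim W_0.
\]

The main result has the form of the nonintersection theorems of Zheng and Ng \cite{ZheNg}, which concern closed sets.

\begin{theorem}\label{T1}
Let the norm of $W$ be Fr\'echet smooth, $\bz\in\cl Z$, $\eps>0$, $\rho>0$ and $a:=\eps\rho/48$. Suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item\label{T1.1} $\dim W<+\infty$, $k=\dim W-1$, and there is a continuous mapping $g:Z\cap B_\rho(\bz)\to W\setminus\{0\}$ with $\|g(z)-T(z-\bz)\|<a$ for all $z\in Z\cap B_\rho(\bz)$;
\item\label{T1.2} $r<+\infty$, $k=\min\{r,\dim W-1\}$, and $B_a(T\bz)\not\subset T(Z\cap B_\rho(\bz))$.
\end{enumerate}
Then there exist $z\in B_\rho(\bz)$ and $w^*\in W^*$ such that $\|w^*\|=1$ and $T^*w^*\in\NN^k_\eps(z)$.
\end{theorem}

The proof relies on two lemmas. The first one passes from the individual sets to their product, in the presence of a parameter.

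\begin{lemma}\label{L2}
Let $z=(x_1,\ldots,x_n)\in E$, $(x_1^*,\ldots,x_n^*)\notin\NN^k_\eps(z)$, $K_i:=K(x_i^*,\eps)$ and $K:=K_1\times\ldots\times K_n$. For every $s>0$, there is a $\de\in(0,s)$ with the following property. Let $P$ be a metric space, and let $V\subset U$ be open subsets of $B_s(z)\times P$ with $U\setminus V\subset B_\de(z)\times P$. Suppose that each of $U$ and $V$ contains, together with any point $(u,p)$, all points $(u',p)$ with $u'\in(u+K)\cap B_s(z)$. Then $H_j(Z\times P|U\setminus V)=0$ for all $j\le k$.
\end{lemma}

\begin{proof}
For each of the finitely many tuples with $j_1+\ldots+j_n\le k$, there is an $i$ with $x_i^*\notin N^{j_i}_{\Omega_i,\eps}(x_i)$. Hence there is an $s'\in(0,s)$ such that
\begin{equation}\label{tensor}
H_{j_1}(\Omega_1|\Lambda_1)\otimes\ldots\otimes H_{j_n}(\Omega_n|\Lambda_n)=0
\end{equation}
for all these tuples and all $(x_i^*,\eps)$-lenses $\Lambda_i\subset B_{s'}(x_i)$. Choose $\de>0$ with $\de(1+2\max_i\|x_i^*\|/\eps)<s'$.

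Let $j\le k$ and $\alpha\in H_j(Z\times P|U\setminus V)$. By excision, $\alpha$ is represented by a chain $c$ in $(Z\cap B_\de(z))\times P$ with $\supp c\subset U$ and $\supp\partial c\subset V$. Cover $\supp c$ by finitely many products $O_1\times\ldots\times O_n\times O\subset U$ of open sets with $O_i\subset B_\de(x_i)$. Cover $\supp\partial c$ by finitely many such products contained in $V$. To each product associate the box $(O_1+K_1)\times\ldots\times(O_n+K_n)\times O$. Put
\[
\Gamma_i:=\{u_i\in X_i\mid\ang{x_i^*,u_i-x_i}>\de\|x_i^*\|\},\quad\Gamma:=\{(u,p)\mid u_i\in\Gamma_i\text{ for some }i\}.
\]
The sets $O_i+K_i$ and $\Gamma_i$ are open and $(x_i^*,\eps)$-invariant. Let $U'$ be the union of all the boxes. Let $V'$ be the union of $U'\cap\Gamma$ and the boxes of the second cover.

Inside $B_s(z)\times P$, we have $U'\subset U$ by the assumption on $U$. There we also have $V'\subset V$, because $\Gamma$ does not meet $B_\de(z)\times P\supset U\setminus V$. If $(u,p)\in\Lambda':=U'\setminus V'$, then $u_i=o_i+h_i$ with $o_i\in B_\de(x_i)$ and $h_i\in K_i$. Since $u_i\notin\Gamma_i$, we get $\eps\|h_i\|\le\ang{x_i^*,h_i}\le2\de\|x_i^*\|$. Hence $\Lambda'\subset B_{s'}(z)\times P$. It follows that $\alpha$ lies in the image of $H_j(Z\times P|\Lambda')$, and it remains to show that this group is zero.

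Finitely many open sets have been chosen in each of the factors $X_1,\ldots,X_n,P$. Partition each factor into \emph{atoms}, two points being in the same atom if they belong to exactly the same chosen sets. An atom of $X_i$ is a difference of two open invariant sets, so it is an $(x_i^*,\eps)$-lens. An atom of $P$ is a difference of two open sets. The set $\Lambda'$ is a finite disjoint union of nonempty products of atoms, and their factors in $X_i$ lie in $B_{s'}(x_i)$. By (H2) and \eqref{tensor}, $H_j(Z\times P|\,\cdot\,)$ vanishes on each of these products.

List the products in decreasing order of the total number of chosen sets containing their factors. Every point near a given one belongs to all the chosen sets that the given point does. It therefore lies in the same product or in one with a larger total. So each initial union in the list is relatively open in $\Lambda'$. Repeated use of (H1) gives $H_j(Z\times P|\Lambda')=0$.
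\end{proof}

The second lemma is a homological counterpart of the usual derivation of an error bound from Ekeland's principle. It is modelled on the noncharacteristic deformation lemma \cite[Proposition~2.7.2]{KS}, with completeness replacing compactness as in \cite{DegMar}. Ekeland's principle is applied in the ambient space rather than in $Z$, and this is why $Z$ can be arbitrary. On $E\times P$ we use the metric $d((z,p),(z',p')):=\|z-z'\|+d(p,p')$.

\begin{lemma}\label{L3}
Let the norm of $W$ be Fr\'echet smooth, and suppose that
\begin{equation}\label{reg}
T^*w^*\notin\NN^k_\eps(z)\quad\text{for all }z\in B_\rho(\bz)\text{ and all }w^*\in W^*\text{ with }\|w^*\|=1.
\end{equation}
Let $P$ be a compact metric space, $v:P\to W$ be continuous, $\psi:E\times P\to\R$ be $1$-Lipschitz, and $b,\theta>0$. Set
\[
f(z,p):=\|Tz-v(p)\|,\quad U:=\{f+\tfrac\eps3\psi<b\},\quad V:=U\cap\{f<\theta\}.
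\]
If $U\subset B_\rho(\bz)\times P$, then $H_j(Z\times P|U\setminus V)=0$ for all $j\le k$.
\end{lemma}

\begin{proof}
Call a set $G\subset E\times P$ \emph{descending} if $(z,p)\in G$ and $f(z',p)+\frac\eps2\|z'-z\|\le f(z,p)$ imply $(z',p)\in G$. The sets $U$ and $V$ are descending. Consider the open descending sets $G$ with $V\subset G\subset U$ and $H_j(Z\times P|G\setminus V)=0$ for all $j\le k$. This family contains $V$. Since singular chains have compact supports, it contains the union of any totally ordered subfamily. By Zorn's lemma, it has a maximal member $G$. We show that $G=U$.

Suppose that $q_1\in U\setminus G$. Ekeland's principle \cite{Eke}, applied to $f$ on the complete space $(E\times P)\setminus G$, gives a point $q_0=(z_0,p_0)\notin G$ such that
\[
f(q_0)+\tfrac\eps3d(q_0,q_1)\le f(q_1)\quad\text{and}\quad f(q)+\tfrac\eps3d(q,q_0)\ge f(q_0)\ \text{ for all }q\notin G.
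\]
The first inequality shows that $q_0\in U$. Hence $z_0\in B_\rho(\bz)$ and, as $q_0\notin V$, we have $f(q_0)\ge\theta>0$. For $\eta>0$, the set
\[
C_\eta:=\{q\mid f(q)+\tfrac\eps2d(q,q_0)<f(q_0)+\eta\}
\]
is open, descending and contains $q_0$. It is contained in $U$ if $\eta<b-f(q_0)-\frac\eps3\psi(q_0)$. The second inequality shows that $d(q,q_0)<6\eta/\eps$ for all $q\in C_\eta\setminus G$.

Let $-w^*$ be the derivative of the norm at $Tz_0-v(p_0)\ne0$, so that $\|w^*\|=1$. Since the norm is continuously differentiable near this point, there is an $s>0$ such that
\[
f(z',p)-f(z,p)\le-\ang{w^*,T(z'-z)}+\tfrac\eps2\|z'-z\|\quad\text{for all }z,z'\in B_s(z_0),\ p\in B_s(p_0).
\]
If $z'-z\in\prod_iK(T_i^*w^*,\eps)$, the right-hand side does not exceed $-\frac\eps2\|z'-z\|$. Therefore the intersection of any descending set with $B_s(z_0)\times B_s(p_0)$ has the invariance property required in Lemma~\ref{L2}. By \eqref{reg}, that lemma applies at $z_0$ to the intersections of $G\subset G\cup C_\eta$ with this neighbourhood, provided $\eta$ is small. It gives $H_j(Z\times P|C_\eta\setminus G)=0$ for $j\le k$. By (H1), $G\cup C_\eta$ belongs to the family, which contradicts the maximality of $G$.
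\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Suppose that the conclusion fails, that is, \eqref{reg} holds. Choose $z_0\in Z$ with $\|z_0-\bz\|<\rho/4$ and $\|T(z_0-\bz)\|<a$. For a subset $G$ of $E\times P$, write $G_Z:=G\cap(Z\times P)$.

\emph{Case \rm(i).} Let $P$ be the sphere of radius $2a$ about $0$ in $W$; its dimension is $k$. Put
\[
f(z,p):=\|T(z-\bz)-p\|,\quad U:=\{(z,p)\mid f(z,p)+\tfrac\eps3\|z-z_0\|<3a\},\quad V:=U\cap\{f<a\}.
\]
Then $\{z_0\}\times P\subset U\subset B_{\rho/2}(\bz)\times P$. By Lemma~\ref{L3}, $H_j(U_Z,V_Z)=0$ for $j\le k$. Hence $V_Z\ne\es$, and the map $\widetilde H_k(V_Z)\to\widetilde H_k(U_Z)$ of reduced groups is onto. Let $\alpha\in\widetilde H_k(V_Z)$ be mapped to the fundamental class of the sphere $\{z_0\}\times P$.

Consider the two mappings $(z,p)\mapsto p$ and $(z,p)\mapsto g(z)$ from $U_Z$ to $W\setminus\{0\}$. The first one sends $\alpha$ to a generator of $\widetilde H_k(W\setminus\{0\})$. The second one sends $\alpha$ to zero, because it is constant on $\{z_0\}\times P$. On $V_Z$, however, $\|g(z)-p\|<2a=\|p\|$, so the two mappings are homotopic there. This is a contradiction.

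\emph{Case \rm(ii).} Let $w\in B_a(T\bz)\setminus T(Z\cap B_\rho(\bz))$. If $W_0=W$, then Case (i) applies with $g(z):=Tz-w$. So let $W_0\ne W$, in which case $k=r$. Choose a bounded linear projection $R$ of $W$ onto $W_0$, and put $Q:=I-R$ and $W':=\ker R\ne\{0\}$. Let $D$ be the closed ball of radius $2a$ in $W_0$, and $\partial D$ its boundary in $W_0$ (empty if $r=0$). Fix $\theta>0$ so small that
\begin{equation}\label{theta}
6\theta/\eps<\rho/4\quad\text{and}\quad\|R\|\big(\theta+(\|T\|+1)\,6\theta/\eps\big)<2a.
\end{equation}

Call an $r$-chain $c$ in $Z\times D$ \emph{essential} if $\partial c$ lies in $Z\times\partial D$ and the projection of $c$ represents the fundamental class of $(D,\partial D)$. We use the following observation. Let $V\subset U\subset Z\times D$, and let $V_\partial\subset U_\partial$ be their parts over $\partial D$. Suppose that $H_r(U,V)=0$ and $H_{r-1}(U_\partial,V_\partial)=0$. \emph{If $U$ contains an essential chain $c$, then $V$ contains one too.} Indeed, $\partial c=\partial e+e'$ with $e$ in $U_\partial$ and $e'$ in $V_\partial$. Then $c-e$ is a cycle modulo $V$, so $c-e=\partial e''+c'$ with $e''$ in $U$ and $c'$ in $V$. The chain $c'$ is essential.

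\emph{Step 1: an approximate solution in all the variables.} Put $f(z,p):=\|Tz-w-p\|$ on $E\times D$, and
\[
U:=\{(z,p)\mid f(z,p)+\tfrac\eps3\|z-z_0\|<4a\},\quad V:=U\cap\{f<\theta/\|Q\|\}.
\]
Then $\{z_0\}\times D\subset U\subset B_{\rho/2}(\bz)\times D$. Apply Lemma~\ref{L3} with $P=D$ and with $P=\partial D$. By the observation, there is an essential chain $c_0$ in $V_Z$. Since $\|Q\|\ge1$ and $Qp=0$, on $\supp c_0$ we have
\[
f(z,p)<\theta\quad\text{and}\quad f'(z):=\|Q(Tz-w)\|<\theta.
\]

\emph{Step 2: refinement in the closed variables only.} Write $z=(z',z'')\in E'\times E''$ and $Z=Z'\times Z''$, where $Z'$ is the product of the closed sets among the $\Omega_i$. There is at least one such set, since otherwise a unit functional annihilating $W_0$ would violate \eqref{reg}. Let $S\subset Z''$ be the projection of $\supp c_0$. It is compact. As $QT_i=0$ for every nonclosed $\Omega_i$, the function $f'$ depends on $z'$ only.

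Condition \eqref{reg} holds on $B_\rho(\bz')$ for the closed sets alone, with the operators $QT_i:X_i\to W'$. Indeed, suppose that a unit functional $u^*\in(W')^*$ violates it at $z'$. Then $w^*:=u^*\circ Q$ has $\|w^*\|\ge1$, and $T_i^*w^*=0$ is a normal of degree $0$ at $\bz_i$ to each nonclosed $\Omega_i$. So $T^*w^*\in\NN^k_\eps(z',\bz'')$. Dividing by $\|w^*\|$ and using \eqref{N1}, we contradict \eqref{reg}.

Put $\theta_\nu:=2^{-\nu}\theta$. We construct essential chains $c_\nu$ in $Z'\times S\times D$ with $f'<\theta_\nu$ on $\supp c_\nu$, such that $\supp c_{\nu+1}$ lies within distance $3\theta_\nu/\eps$ of $\supp c_\nu$. Distances are measured in the sum metric of $E'\times S\times D$. Given $c_0,\ldots,c_\nu$, let $\psi$ be the distance to $\supp c_\nu$, and set
\[
U:=\{f'+\tfrac\eps3\psi<\theta_\nu\}\supset\supp c_\nu,\quad V:=U\cap\{f'<\theta_{\nu+1}\}.
\]
The points of $U$ lie within $3\theta_\nu/\eps$ of $\supp c_\nu$, hence within $6\theta/\eps<\rho/4$ of $\supp c_0$. In particular, they satisfy $z\in B_{3\rho/4}(\bz)$. Apply Lemma~\ref{L3} to the closed sets and the operators $QT_i$, with $v\equiv Qw$ and with $P=S\times D$ and $P=S\times\partial D$. The observation provides $c_{\nu+1}$.

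\emph{Step 3: an exact solution.} Each $\supp c_\nu$ lies within $6\theta/\eps$ of $\supp c_0$. By \eqref{theta}, on it we have
\[
\|R(Tz-w)-p\|=\|R(Tz-w-p)\|<2a.
\]
Hence $(z,p)\mapsto R(Tz-w)$ and $(z,p)\mapsto p$ are homotopic as maps of pairs $(\supp c_\nu,\supp\partial c_\nu)\to(W_0,W_0\setminus\{0\})$. The second map sends $c_\nu$ to a nonzero class, so the first one must take the value $0$. We obtain $(z_\nu,p_\nu)\in\supp c_\nu$ with $R(Tz_\nu-w)=0$, and consequently $\|Tz_\nu-w\|=f'(z_\nu)<\theta_\nu$.

For $\mu\ge\nu$, the set $\supp c_\mu$ lies within $6\theta_\nu/\eps$ of the compact set $\supp c_\nu$. Thus the sequence $(z_\nu)$ is totally bounded. It lies in the complete set $Z'\times S\subset Z$, so it has a cluster point $z\in Z$. Then $\|z-\bz\|\le3\rho/4$ and $Tz=w$, contrary to the choice of $w$.
\end{proof}

When $W$ is finite dimensional, one can pass to the limit.

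\begin{corollary}\label{C1}
Let $\dim W<+\infty$, $\bz\in\cl Z$ and $k:=\min\{r,\dim W-1\}$. At least one of the following assertions holds:
\begin{enumerate}
\item\label{C1.1} $T^*w^*\in\NN^k(\bz)$ for some nonzero $w^*\in W^*$;
\item\label{C1.2} there are $\alpha,\de>0$ such that $B_{\alpha\rho}(Tz)\subset T(Z\cap B_\rho(z))$ for all $z\in(\cl Z)\cap B_\de(\bz)$ and $\rho\in(0,\de)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may give $W$ a Euclidean norm. Suppose that (ii) fails. Taking $\alpha=1/(48\nu)$ and $\de=1/\nu$, we obtain from Theorem~\ref{T1}\,(ii) points $z_\nu\in B_{2/\nu}(\bz)$ and unit vectors $w_\nu^*$ with $T^*w_\nu^*\in\NN^k_{1/\nu}(z_\nu)$. Along a subsequence, the degrees $k_1,\ldots,k_n$ are constant and $w_\nu^*$ converges. Now \eqref{N2} gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TA}]
Let $W:=X^{n-1}$, $Tz:=(x_1-x_n,\ldots,x_{n-1}-x_n)$ and $\bz:=(\bx,\ldots,\bx)$. Then $T\bz=0$ and $r\le qd$. Take vectors $a_i$ as in the statement with $\|a_i\|<\rho/2$, and put $w:=T(a_1,\ldots,a_n)$. If $Tz=w$ for some $z\in Z\cap B_{\rho/2}(\bz)$, then all the points $x_i-a_i$ coincide and belong to $B_\rho(\bx)$, which is excluded. Since $w$ can be arbitrarily small, assertion (ii) of Corollary~\ref{C1} fails. The vectors $x_i^*:=T_i^*w^*$ given by assertion (i) add up to $0$. They are not all zero, because $T$ is onto. It remains to normalize them.
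\end{proof}

\begin{remark}
\begin{enumerate}
\item Taking $Z=\gph F$ and $T(x,y)=y$ in Corollary~\ref{C1} gives a sufficient condition for linear openness that does not require a closed graph. If $X$ is Banach, $\dim Y=m\ge1$, and $0\in D^{*(m-1)}F(\bx,\by)(y^*)$ only for $y^*=0$, then $F$ is linearly open around $(\bx,\by)\in\gph F$.
\item In infinite dimensions, normals of degree $0$ are defined through paths, and we do not identify them with limits of Fr\'echet normals. Thus Theorem~\ref{T1} is not claimed to contain the extremal principle in Asplund spaces.
\end{enumerate}
\end{remark}

\section{Set-Valued Optimization: A Single Mapping}\label{S4}

Throughout this section, except in the examples, we make the following assumptions: $X$ is a Banach space, $\dim Y=m$ with $1\le m<+\infty$, the point $(\bx,\by)$ is extremal for $F$ on $\Omega$, and $\by\in\cl S$, where $S:=L^\circ(\by)$. Nothing else is required of $L$.

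\begin{proof}[Proof of Theorem~\ref{TB}]
Let $Z:=\gph F_\Omega\times S$, $T((x,y),v):=v-y$ and $\bz:=((\bx,\by),\by)\in\cl Z$. By Definition~\ref{D1}, $T\bz=0\notin T(Z\cap B_\rho(\bz))$ for small $\rho$. Hence assertion (i) of Corollary~\ref{C1} holds. It gives a nonzero $y^*$ with $(0,-y^*)\in N^k_{\gph F_\Omega}(\bx,\by)$, $y^*\in N^l_S(\by)$ and $k+l\le m-1$.
\end{proof}

We now separate the contributions of $F$ and $\Omega$. Part (ii) below extends Halkin's rule \cite{Hal} for data differentiable at a single point.

\begin{theorem}\label{T2}
\begin{enumerate}
\item If $\dim X<+\infty$, then there is a pair $(x^*,y^*)\ne(0,0)$ such that
\[
x^*\in D^{*k}F(\bx,\by)(y^*),\quad-x^*\in N^j_\Omega(\bx),\quad y^*\in N^l_S(\by),
\]
where $j+k+l\le\dim X+m-1$. If $\gph F$ and $\Omega$ are closed, one can take $j+k+l\le m$.
\item If $F$ is single-valued and continuous near $\bx$, and Fr\'echet differentiable at $\bx$, then there is a unit vector $y^*\in N^l_S(\by)$ with $-F'(\bx)^*y^*\in N^j_\Omega(\bx)$, where $j+l\le m-1$.
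\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $W:=X\times Y$ and
\begin{equation}\label{ZT}
Z:=\gph F\times\Omega\times S,\quad T((x,y),u,v):=(x-u,v-y),\quad\bz:=((\bx,\by),\bx,\by).
\end{equation}
Then $T^*(x^*,y^*)=((x^*,-y^*),-x^*,y^*)$, and $T\bz=0\notin T(Z\cap B_\rho(\bz))$ for small $\rho$. If $\gph F$ and $\Omega$ are closed, then $r=m$. Apply Corollary~\ref{C1}.

(ii) Put $Z:=\Omega\times S$, $\bz:=(\bx,\by)$, $T(x,v):=v-F'(\bx)x$ and $g(x,v):=v-F(x)$, and give $W:=Y$ a Euclidean norm. For small $\rho$, the mapping $g$ is continuous and has no zeros on $Z\cap B_\rho(\bz)$. Moreover, $\sup_{z\in B_\rho(\bz)}\|g(z)-T(z-\bz)\|=o(\rho)$. So Theorem~\ref{T1}\,(i) applies for every $\eps>0$ and all small $\rho$. Pass to the limit as in the proof of Corollary~\ref{C1}.
\end{proof}

For a set-valued $F$ on an infinite dimensional space, we use the following counterpart of the qualification conditions in \cite[Sect.~3]{CKT}.
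\begin{itemize}
\item[(QC)] There is an $\eps>0$ such that $D^{*m}_\eps F(x_1,y_1)(\eps\B_{Y^*})\cap\big(-N^m_{\Omega,\eps}(x_2)\big)$ contains no unit vector whenever $(x_1,y_1)\in B_\eps(\bx,\by)$ and $x_2\in B_\eps(\bx)$.
\end{itemize}
By Proposition~\ref{P1}\,(iii) and (iv), this condition holds if $\bx\in\Int\Omega$, or if $F$ is single-valued and Lipschitz near $\bx$.

\begin{theorem}\label{T3}
Let $X$ have an equivalent Fr\'echet smooth norm, let $\gph F$ and $\Omega$ be closed, and let {\rm(QC)} hold. Then there are $M>0$, degrees $j,k,l$ with $j+k+l\le m$, and a unit vector $y^*\in N^l_S(\by)$ with the following property. For every $\eps>0$, there exist $(x_1,y_1)\in\gph F\cap B_\eps(\bx,\by)$ and $x_2\in\Omega\cap B_\eps(\bx)$ such that
\[
0\in D^{*k}_\eps F(x_1,y_1)(y^*)+N^j_{\Omega,\eps}(x_2)\cap(M\B_{X^*}).
\]
\end{theorem}

\begin{proof}
Use \eqref{ZT}, and give $W=X\times Y$ the Euclidean sum of two Fr\'echet smooth norms. Here $r=m$. For large $\nu$, Theorem~\ref{T1}\,(ii) with $\eps=\rho=1/\nu$ gives points $z_\nu\to\bz$ and unit vectors $(x_\nu^*,y_\nu^*)\in W^*$ such that
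\[
((x_\nu^*,-y_\nu^*),-x_\nu^*,y_\nu^*)\in\NN^m_{1/\nu}(z_\nu).
\]
If $y_\nu^*\to0$ along a subsequence, then $\|x_\nu^*\|$ stays away from $0$ along it. Dividing by $\|x_\nu^*\|$ and using \eqref{N1}, we contradict (QC). So $\|y_\nu^*\|$ is bounded away from $0$ for large $\nu$, and we divide by it instead. The rescaled $x_\nu^*$ are bounded. Along a subsequence, the degrees are constant and the rescaled $y_\nu^*$ converge to a unit vector $y^*$. By \eqref{N2}, $y^*\in N^l_S(\by)$. By \eqref{N1}, we may replace $y_\nu^*$ by $y^*$ in the normal to $\gph F$, at the cost of a tolerance that tends to $0$.
\end{proof}

The multiplier in Theorem~\ref{T3} does not depend on $\eps$. For Lipschitz data the rule becomes exact, and only the preference needs a new cone.

\begin{corollary}\label{C2}
Let $X$ have an equivalent Fr\'echet smooth norm, $F:X\to Y$ be locally Lipschitz, and $\Omega$ be closed and convex. Then there is a unit vector $y^*\in N^m_S(\by)$ such that $0\in\partial^C\ang{y^*,F}(\bx)+N_\Omega(\bx)$.
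\end{corollary}

\begin{proof}
By Theorem~\ref{T3} and Proposition~\ref{P1}\,(iii) and (iv), there are $x_\nu\to\bx$, $u_\nu\to\bx$ and bounded sequences $x_\nu^*\in\partial^C\ang{y^*,F}(x_\nu)$ and $u_\nu^*\in N_\Omega(u_\nu)$ with $\|x_\nu^*+u_\nu^*\|\to0$. A weak$^*$ cluster point of $(x_\nu^*)$ belongs to both $\partial^C\ang{y^*,F}(\bx)$ and $-N_\Omega(\bx)$.
\end{proof}

The first example shows that the degree bound and the restriction on $Y$ cannot be improved.

\begin{example}\label{E1}
Let $X=\Omega:=\R$, $F(x):=\{0\}$ for all $x$, and $(\bx,\by):=(0,0)$. This point is extremal for every $L$.

(a) Let $Y:=\R^m$ with $m\ge2$, and $L(y):=\{v\mid\|v\|>\|y\|\}$, so that $S=Y\setminus\{0\}$. Let $\|y^*\|=1$ and $\eps<1$. By Proposition~\ref{P1}\,(iii), every $(y^*,\eps)$-lens $\Lambda=U\setminus V$ close enough to $0$ has $H_j(Y|\Lambda)=0$ for $j\le m-2$. If $0\notin\Lambda$, then $H_j(S|\Lambda)=H_j(Y|\Lambda)$. If $0\in\Lambda$, the sequence
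\[
H_{j+1}(U,U\setminus\{0\})\to H_j(S|\Lambda)\to H_j(Y|\Lambda)
\]
is exact, and its first term is zero for $j\le m-2$. Hence $N^{m-2}_S(0)=\{0\}$, and Theorem~\ref{TB} needs $l=m-1$. The disjoint sets $S$ and $\{0\}$ show likewise that the bound $d-1$ for two sets in Theorem~\ref{TA} is attained.

(b) Let $\dim Y=+\infty$, let $\varphi$ be a discontinuous linear functional on $Y$, and $L(y):=\{v\mid\varphi(v)<\varphi(y)\}$. The set $S$ is convex and dense. By Proposition~\ref{P1}\,(iii), it has no nonzero normals of any degree, and all its $\eps$-normals have norm at most $\eps$. So there is no multiplier, exact or approximate.
\end{example}

The second example shows that conventional normals to the closure of the level set are not sufficient. It is in the spirit of Bressan's example \cite{Bre} of sets in $\R^4$ that meet at a single point although a Clarke cone to one is strongly transversal to a Boltyanskii cone to the other.

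\begin{example}\label{E2}
Let $Y:=\R^2\times\R$. For $u\in\R^2\setminus\{0\}$, let $|u|$ and $\vartheta(u)$ be its polar coordinates. With $s_j:=4^{-j}$ $(j\ge1)$, consider the open helical ribbons
\[
O_j:=\Big\{(u,t)\ \Big|\ u\ne0,\ \ 2\big||u|/s_j-1\big|+d\big(t/s_j^2-\vartheta(u),2\pi\mathbb Z\big)<1\Big\}
\]
and the closed set $A:=Y\setminus\bigcup_jO_j$. The ribbon $O_j$ lies over the annulus $s_j/2<|u|<3s_j/2$, and these annuli have disjoint closures. The vertical axis lies in the boundary of $A$. Also $A=\cl\Int A$: a boundary point of $O_j$ enters $\Int A$ when $|u|$ is moved slightly away from $s_j$, and the axis is approached from between the annuli.

Let $G(u):=\{t\mid(u,t)\in A\}$. Outside the annuli, $G(u)=\R$. Over the $j$th annulus, the endpoints of the gaps of $G(u)$ move with speed at most $s_j^2(1/|u|+2/s_j)\le4s_j<8|u|$. The half-length of these gaps is $2s_j$ times the distance from $u$ to the complement of the annulus. Considering whether or not the segment $[u,u']$ stays in one annulus, we obtain
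\[
d(t,G(u'))\le8\de|u-u'|\quad\text{whenever }|u|<\de,\ |u'|<\de,\ t\in G(u).
\]
Hence the Clarke tangent cone to $A$ at $0$ contains $\R^2\times\{0\}$, and $\overline N_A(0)\subset N^C_A(0)\subset\{0\}\times\R$.

Now take the Lipschitz function $\varphi:=d(\cdot,A)-d(\cdot,Y\setminus A)$ and $L(y):=\{v\mid\varphi(v)<\varphi(y)\}$. Let $X=\Omega:=\R$ and $F(x):=(0,0,x)$. Then $L^\circ(0)=\Int A$ does not meet the range of $F$, so $(0,0)$ is extremal, and \eqref{O2} holds. A multiplier must annihilate the vertical axis. No nonzero Clarke normal to $\cl L^\circ(0)=A$ at $0$ does so. Theorem~\ref{T2}\,(ii) provides a unit multiplier in $N^2_{\Int A}(0)$.
\end{example}

\section{Set-Valued Optimization: Multiple Mappings}\label{S5}

Consider the problem with set-valued constraints from \cite[Sect.~5]{CKT}:
\begin{equation}\label{PP}\tag{$\mathcal P$}
\text{minimize }\;F_0(x)\quad\text{subject to }\;F_i(x)\cap S_i\ne\es\ (i=1,\ldots,n),\quad x\in\Omega.
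\end{equation}
Here $F_i:X\toto Y_i$ $(i=0,\ldots,n)$, $S_i\subset Y_i$ $(i=1,\ldots,n)$, and $L$ is a level-set mapping on $Y_0$. None of the sets or graphs is assumed to be closed.

\begin{theorem}\label{T4}
Let $X,Y_0,\ldots,Y_n$ be nonzero finite dimensional spaces. Suppose that $(\bx,\by_0)$ is extremal for $F_0$ on the feasible set of \eqref{PP}, and $\by_0\in\cl S_0$, where $S_0:=L^\circ(\by_0)$. Let $\by_i\in F_i(\bx)\cap S_i$ $(i=1,\ldots,n)$. Then there exist $x_i^*\in X^*$ and $y_i^*\in Y_i^*$ $(i=0,\ldots,n)$, not all zero, such that
\[
x_i^*\in D^{*k_i}F_i(\bx,\by_i)(y_i^*),\quad y_i^*\in N^{l_i}_{S_i}(\by_i)\quad(i=0,\ldots,n),\qquad-\sum_{i=0}^nx_i^*\in N^j_\Omega(\bx),
\]
where $j+\sum_{i=0}^n(k_i+l_i)<\sum_{i=0}^n\dim(X\times Y_i)$.
\end{theorem}

\begin{proof}
Let $Z$ be the product of $\Omega$ and all the sets $\gph F_i$ and $S_i$. For its points with components $u$, $(x_i,y_i)$ and $v_i$, put $Tz:=(x_i-u,v_i-y_i)_{i=0}^n$. Let $\bz$ have components $\bx$, $(\bx,\by_i)$ and $\by_i$. Then $\bz\in\cl Z$ and $T\bz=0$. A zero of $T$ in $Z$ near $\bz$ would give a feasible point $u$ near $\bx$ and a point of $F_0(u)\cap S_0$ near $\by_0$, which is impossible. Hence assertion (i) of Corollary~\ref{C1} holds, and it is the required conclusion.
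\end{proof}

Finally, consider an economy with $m\ge1$ commodities, an endowment $\omega\in\R^m$, production sets $S_1,\ldots,S_q\subset\R^m$, and $n\ge1$ consumers. Fix consumption bundles $\bx_i$ and production plans $\by_j\in S_j$ with $\sum_i\bx_i-\sum_j\by_j=\omega$. Let $P_i\subset\R^m$ be the set of bundles that consumer $i$ prefers to $\bx_i$. The allocation is \emph{locally weakly Pareto optimal} if the equality $\sum_ix_i-\sum_jy_j=\omega$ has no solution with all $x_i\in P_i$ near $\bx_i$ and all $y_j\in S_j$ near $\by_j$.

\begin{theorem}\label{T5}
Suppose that the allocation is locally weakly Pareto optimal and $\bx_i\in\cl P_i$ $(i=1,\ldots,n)$. Then there is a nonzero price $p\in\R^m$ such that
\[
-p\in N^{k_i}_{P_i}(\bx_i)\ \ (i=1,\ldots,n),\quad p\in N^{l_j}_{S_j}(\by_j)\ \ (j=1,\ldots,q),\quad\sum_{i=1}^nk_i+\sum_{j=1}^ql_j\le m-1.
\]
\end{theorem}

\begin{proof}
Let $Z:=\prod_iP_i\times\prod_jS_j$ and $Tz:=\sum_jy_j-\sum_ix_i$, and let $\bz\in\cl Z$ be the given allocation. Optimality means that $T\bz=-\omega\notin T(Z\cap B_\rho(\bz))$ for small $\rho$. Apply Corollary~\ref{C1} with $W=\R^m$, and put $p:=w^*$.
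\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{T5} assumes no closedness, convexity, transitivity or free disposal. It needs none of the qualification conditions of \cite{BaoMor,FGJ,Mor00}. Unlike those works, it is restricted to finitely many commodities and uses homological normals.
\item However many agents there are, at most $m-1$ of them have a positive degree. By Proposition~\ref{P1}, $p$ is a limiting normal for every firm with a closed production set outside this group. For every agent whose set is convex, the price supports that set in the classical sense.
\end{enumerate}
\end{remark}

\end{document}
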